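# A POINT MASS COLLAPSES NONNEGATIVE, QUADRATICALLY SMOOTHED SOLUTIONS OF LAPLACE-TYPE INTEGRAL EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nonnegative least-squares solutions of first kind integral equations with smoothing term $\int|f^{(l)}|^r$, $r>1$. The unknown, on a compact interval, is a sufficiently regular density plus finitely many point masses. The kernels include those of Laplace, Stieltjes and band-limited Fourier inversion, under stated sampling conditions. The data are exact, or noisy with smoothing at least as strong as the discrepancy principle with a safety factor prescribes. We prove that for quadratic smoothing of any order, every weakly consistent sequence of estimates collapses: its mass concentrates on sets whose length tends to zero, and the whole density is replaced by spurious spikes. For general $r$, collapse occurs if one point mass is isolated from the density, or if $r(l+3)>5$. The number 5 cannot be lowered.

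**1. Introduction.** Spectra obtained by inverting decay curves often contain a sharp line together with a broad component. This paper shows (a) that, under the conditions of § 2, the usual nonnegative smoothed estimates cannot recover both, and (b) where the boundary of this failure lies among smoothing terms of power type.

**1.1. Mixed spectra.** Let $D$ be a compact interval, and let the unknown be the nonnegative measure

$$\mu=f^0(x)\,dx+\sum_{j=1}^J m_j\delta_{x_j},\qquad m_j>0,\quad J\ge1, \tag{1}$$

where the $x_j$ are distinct interior points of $D$. The data are

$$g=K\mu+\varepsilon,\qquad K\mu=\int_D k(x)\,d\mu(x). \tag{2}$$

Here $k(x)$ lies in $R^N$ or in another real Hilbert space, and $\varepsilon$ is the noise. For $\alpha>0$, the estimate $f=f_\alpha$ minimizes

$$\Phi(f)=\tfrac12\|Kf-g\|^2+\alpha R(f),\qquad R(f)=\frac1r\int_D|f^{(l)}|^r\,dx, \tag{3}$$

over the nonnegative functions in the Sobolev space $W^{l,r}(D)$. The integer $l\ge0$ and the exponent $r>1$ are fixed.

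The case $l=0$, $r=2$ is the method of Butler, Reeds and Dawson (1981), now standard in magnetic resonance relaxometry (Venkataramanan et al. (2002)). The cases $l=1,2$, $r=2$ are constrained forms of the methods of Phillips (1962) and Tikhonov (1963); see also Provencher (1982).

**1.2. Earlier work.** Butler, Reeds and Dawson sought the best amount of smoothing. Their analysis rests on *domain containment*, the expectation that $D_\alpha=\{f_\alpha>0\}$ contains, or nearly contains, $\{f^0>0\}$. They obtained good numerical recoveries of three densities and, separately, of a point mass.

Borgia, Brown and Fantazzini (1998) reported trouble when the two kinds of feature occur together. With a fixed coefficient on squared amplitude, slope or curvature, the sharp peak is widened or the broad one is broken up. They introduced a variable coefficient for this reason. Ripples are also familiar in entropy reconstructions (Narayan and Nityananda (1986), Rothkopf (2022)), which we do not treat.

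The standard convergence theory assumes that the true solution has finite penalty (Neubauer (1988), Clason et al. (2018)), which excludes (1). Nonnegativity is known to sharpen sparse objects (Donoho et al. (1992), Gamboa and Gassiat (1996)). Budišić and Putinar (2012) avoid the difficulties of singular measures by transforming the data. We know of no published theorem on what (3) does to the continuous part of a mixed spectrum.

**1.3. Our approach.** One might expect the breaking up to disappear as the data improve. Theorem 1 shows that it becomes complete. For the Butler–Reeds–Dawson estimate, under the conditions of § 2, the length of $D_\alpha$ tends to zero. This happens even if the data are exact, $f^0\equiv1$, and there is only one point mass, of any fixed positive size.

The proof studies the product $X$ of the dual function $k\cdot c$ with the Cauchy transform of the error. Nonnegativity forces the recovered line to be very narrow, and a dilation identity then shows that $X$ is large somewhere. The Kuhn–Tucker conditions nearly fix the sign of the imaginary part of a weighted form of $X$, so $X$ must be large near almost all of $D$. This drives the estimate against the constraint.

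Products of this kind are familiar from Padé approximation (see Stahl and Totik (1992)). We also borrow Pohozaev's dilation argument, Caccioppoli's cutoff argument, Dyn'kin's almost analytic extensions, and the classical proof of Kolmogorov's inequality for conjugate functions.

**2. The minimizing solution.** A minimizer of (3) exists whenever some combination of the kernel functions is positive on $D$, since the residual then controls $\int f$. Let $f$ be any minimizer, and put

$$c=(g-Kf)/\alpha,\qquad p(x)=k(x)\cdot c,\qquad \lambda=\mu-f\,dx,\qquad s=(l+1)r-1 .$$

Call $u\in W^{l,r}$ *admissible* if $f+tu\ge0$ for small $t>0$. For such $u$,

$$\int pu\,dx\le R'[u]:=\int|f^{(l)}|^{r-2}f^{(l)}u^{(l)}\,dx. \tag{4}$$

When $l=0$, this says that $f=\max(0,p)^{1/(r-1)}$.

We consider a sequence of problems in which $\mu$ is fixed, while $k$, $N$, $\varepsilon$ and $\alpha$ may vary. The index is suppressed. The letters $C$ and $\gamma$ denote positive constants independent of the index, which may change from line to line. Inequalities are asserted for all sufficiently late members of the sequence.

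Fix $\rho>0$, and write $U_a=\{z\in\mathbb C:\operatorname{dist}(z,D)<a\rho\}$, $\Gamma_a=\partial U_a$ and $U=U_5$. Our four conditions concern the density, the kernel, the smoothing and weak consistency.

**(F)** $f^0\in W^{l,\infty}(D)$. Near $x_1$, either $f^0$ vanishes, and we call $x_1$ *isolated*, or $f^0$ is positive and of class $W^{l+1,\infty}$, and we call $x_1$ *embedded*.

**(K)** $k$ is analytic in $U$. There are fixed functions $\kappa_i(z,x)=(z-x)^{-1}+e_i(z,x)$, $i=1,2$, with $e_i$ bounded and analytic on $U\times U$ and real at real points. For each $z\in U\setminus D$ there is a linear operator $A_z$ on the complexified data space such that $\|A_z\|\le C$ and

$$\|\kappa_1(z,x)k(z)-\kappa_2(z,x)k(x)-A_zk(x)\|\le C\sqrt\alpha,\qquad x\in D. \tag{5}$$

**(S)** $\|\varepsilon\|\le\theta\|g-Kf\|+C\sqrt\alpha$ for a fixed $\theta\in[0,1)$.

**(W)** $f\,dx\to\mu$ weakly.

Condition (K) says that divided differences of the kernel can be computed stably from the kernel. Appendix B verifies it, usually with zero on the right of (5), for:

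- $1/(x+y)$ with arbitrary sample points $y\ge0$, when $D\subset(0,\infty)$;
- $e^{-xy}$ with any number of equally spaced samples, when $D\subset(0,\infty)$;
- $e^{-xy}$ with sufficiently many logarithmically spaced samples in a fixed window;
- Laplace, Gaussian and Fourier data on a bounded window.

Condition (S) holds for every $\alpha$ if the data are exact. If $\|\varepsilon\|\le\delta$, it holds when $\|g-Kf\|\ge\delta/\theta$, which is the discrepancy principle with a safety factor. It also holds for a priori rules with $\delta^2=O(\alpha)$. Condition (W) asks only that integrals of continuous functions be recovered; see § 4.1. It implies $|\lambda|(D)\le C$.

We shall use the following local energy inequality twice.

LEMMA 1. *Let $0\le u\in W^{l,\infty}(D)$. Suppose that $\{u>0\}$ is, up to a null set, a disjoint union of intervals $I$, with numbers $u_I>0$ such that $u\ge u_I$ and $|u^{(i)}|\le Cu_I|I|^{-i}$ on $I$ for $0\le i\le l$. If $\varphi=0$ or $\varphi=f^0$, then*

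$$R'[u(\varphi-f)]+\frac12\int u|f^{(l)}|^r\le C\sum_Iu_I|I|^{-s}\Big(|I|+\int_If\Big)^r .$$

*Proof.* Rescaling the standard interpolation inequality from the unit interval gives, for $i<l$ and $\eta>0$,

$$|I|^{i-l}\|f^{(i)}\|_{L^r(I)}\le\eta\|f^{(l)}\|_{L^r(I)}+C_\eta|I|^{-s/r}\int_If. \tag{6}$$

By Leibniz's rule, $(u(\varphi-f))^{(l)}+uf^{(l)}$ therefore has $L^r(I)$ norm at most

$$u_I\Big\{C\eta\|f^{(l)}\|_{L^r(I)}+C_\eta|I|^{-s/r}\Big(|I|+\int_If\Big)\Big\}.$$

Take $\eta$ small, apply the inequalities of Hölder and Young on each $I$, and sum. ∎

**3. Collapse of the estimate.**

**3.1. The result.** We measure the weak error through its Cauchy transform. Define $Z$ and $n$ by

$$Z(z)=\int\kappa_1(z,x)\,d\lambda(x),\qquad e^{-n}=\max_{\Gamma_1}|Z| .$$

For $u$ analytic in $U$, Cauchy's formula gives

$$\int u\,d\lambda=\frac1{2\pi i}\oint_{\Gamma_1}uZ\,dz. \tag{7}$$

Thus $n$ is finite, because $\lambda\ne0$. By (W), $n\to\infty$. A polynomial $P$ satisfies $\max_{\Gamma_1}|P|\le C^{\deg P}\max_D|P|$, so (7) yields

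$$\Big|\int P\,d\lambda\Big|\le Ce^{-n/2}\max_D|P|\qquad\text{if }\deg P\le\gamma n. \tag{8}$$

In other words, the estimate reproduces on the order of $n$ moments of $\mu$. Our main result is

THEOREM 1. *Assume* (F), (K), (S) *and* (W). *Suppose that $x_1$ is isolated, or that $r(l+3)>5$. Then there are sets $E\subset D$ such that*

$$|E|+\int_{D\setminus E}f\,dx\le\begin{cases}Ce^{-\gamma n},&x_1\text{ isolated},\\ Cn^{-\gamma},&x_1\text{ embedded}.\end{cases} \tag{9}$$

*If $l=0$, then $D_\alpha\subset E$.*

The inequality $r(l+3)>5$ holds for $r=2$ and every $l$.

To see what (9) means, let $I$ be any interval with $\int_If^0>0$, however far from the point masses. By (W) and (9), the mass of $f$ on $I\cap E$ stays bounded away from zero. Hence $\int_I(f-f^0)^2\to\infty$, although $f\to0$ in measure. Applying this to subintervals shows that the spikes of $f$ in $I$ grow without bound in both number and height.

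The proof occupies the rest of this section.

**3.2. Width of the recovered line.** Put $q_0(x)=\prod_j(x-x_j)^2$.

LEMMA 2. (a) *$\int_Iq_0f\le C/n$ for every interval $I\subset D$ of length at most $1/n$.*

(b) *Let $w=Cn^{-3/2}$, or $w=e^{-\gamma n}$ if $x_1$ is isolated, with suitable constants. Then for every fixed neighborhood $I_0$ of $x_1$,*

$$\int_{|x-x_1|\le w}f\ge\frac{m_1}2,\qquad\int_{I_0}|f^{(l)}|^r\ge\frac{w^{-s}}C. \tag{10}$$

*Proof.* Let $d$ be an odd integer comparable to a small multiple of $n$. For $\xi\in D$, define

$$P_\xi(x)=\Big(\frac{\sin d\vartheta}{d\sin\vartheta}\Big)^4,\qquad\sin\vartheta=\frac{x-\xi}{|D|}.$$

This is a polynomial of degree less than $4d$, and $P_\xi(\xi)=1$. On $D$ it satisfies $0\le P_\xi\le\min(1,C(n|x-\xi|)^{-4})$, and it is at least $\frac12$ for $|x-\xi|\le\gamma/n$. Since $\int q_0P_\xi\,d\mu\le C/n$, part (a) follows from (8).

With $P=P_{x_1}$, (8) also gives

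$$\int Pf\ge m_1-o(1),\qquad\int(x-x_1)^2Pf\le Cn^{-3}.$$

If $x_1$ is isolated, take instead $P=(1-(x-x_1)^2/|D|^2)^d$. The last bound then becomes $Ce^{-\gamma n}$. In either case, Chebyshev's inequality for the measure $Pf\,dx$ proves the first half of (10).

For $l=0$, the second half is Hölder's inequality. For $l\ge1$, use

$$\frac{m_1}{4w}\le\max_If\le C|I|^{l-1/r}\|f^{(l)}\|_{L^r(I)}+\frac C{|I|}\int_If,$$

where $I$ is centered at $x_1$ and $|I|$ is a large fixed multiple of $w$. The last term is absorbed on the left. ∎

**3.3. The product function.** Define

$$X=pZ,\qquad T=1+\max_{\Gamma_1}|X|,\qquad\Lambda=n+\log T .$$

By (7), for $u$ analytic in $U$,

$$\Big|\int up\,d\lambda\Big|\le CT\max_{\Gamma_1}|u|. \tag{11}$$

Fix an integer $M\ge r+s+1$, and put $q=q_0^M$. We first bound the measure $qp\,d\lambda$ from above.

LEMMA 3. *Let $0<h\le1$, and let $u>0$ be smooth on $D$, with $|u^{(i)}|\le Cuh^{-i}$ for $i\le l+1$. Then*

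$$\int qup\,d\lambda\le R'[qu(f^0-f)]\le-\frac12\int qu|f^{(l)}|^r+Ch^{-s-1}\Big(h+\frac1n\Big)^r\int_Du. \tag{12}$$

*Proof.* The function $qu(f^0-f)$ is admissible, and $q$ vanishes at the point masses. So (4) gives the first inequality.

Partition $D\setminus\{x_j\}$ into intervals $I$ with $|I|$ comparable to $\min(h,\operatorname{dist}(I,\{x_j\}))$. On each $I$, both $q_0$ and $u$ are constant up to a bounded factor, and Lemma 1 applies to the weight $qu$. On $I$ we have $q_0\le C|I|/h$. By Lemma 2(a) we also have $q_0\cdot(|I|+\int_If)\le C(h+1/n)$. The term of Lemma 1 belonging to $I$ is therefore at most $Ch^{-s-1}(h+1/n)^r\int_Iu$. ∎

The next lemma is the only place where (5) and (S) are used.

LEMMA 4. *There is a function $H$, analytic in $U$ and real on the real axis, such that*

$$q(z)X(z)=\int\frac{q(x)p(x)}{z-x}\,d\lambda(x)+H(z),\qquad|H|\le CT. \tag{13}$$

*Moreover,*

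$$\int q|f^{(l)}|^r\le CT,\qquad|q(z)X(z)|\le CT\operatorname{dist}(z,D)^{-l-2}\quad(z\in U\setminus D). \tag{14}$$

*Finally, there are at most $C\Lambda$ zeros $a_i$ of $p$ such that*

$$\Big|\frac{p'(z)}{p(z)}-\sum_i\frac1{z-a_i}\Big|\le C\Lambda\qquad(z\in U_1). \tag{15}$$

*Proof.* We have $K\lambda=\alpha c-\varepsilon$. By (11) and (S),

$$CT\ge\int p\,d\lambda=c\cdot K\lambda\ge(1-\theta)\alpha\|c\|^2-C\sqrt\alpha\,\|c\| .$$

Hence $\alpha\|c\|^2\le CT$. Using (S) again, $\|c\|(\|K\lambda\|+\sqrt\alpha)\le CT$.

Now pair the vector in (5) with $c$ and integrate against $\lambda$. This gives

$$X(z)=\int\kappa_2(z,x)p(x)\,d\lambda(x)+O(T).$$

By (11), the contribution of $e_2$ is $O(T)$. Multiply by $q(z)$, and apply (11) to the polynomial $(q(z)-q(x))/(z-x)$. We obtain (13) with $|H|\le CT$. That $H$ is analytic and real is seen from

$$H(z)=q(z)p(z)\int e_1(z,x)\,d\lambda+\int\frac{q(z)p(z)-q(x)p(x)}{z-x}\,d\lambda .$$

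Taking $u=1$ and $h=1$ in (12) gives the first part of (14). If $v$ is real and $\|v\|_{C^{l+1}}\le1$, then taking $u=2\pm v$ gives $|\int qvp\,d\lambda|\le CT$. Apply this to multiples of the real and imaginary parts of $(z-x)^{-1}$. With (13), the second part of (14) follows.

The function $Z$ is bounded on $U\setminus\overline U_{1/2}$. By Lemma A1 of Appendix A, the area integral of $\log^+(1/|Z|)$ over $U_4\setminus U_2$ is at most $Cn$. On that set $|p|\le CT/|Z|$, by (14). The sub-mean-value inequality gives $\log|p|\le C\Lambda$ on $\Gamma_3$, and hence in $U_3$.

On the other hand, (4) with $u=\pm f$ gives $\int pf=\int|f^{(l)}|^r$, which tends to infinity by (10). Thus $\max_D|p|\ge1$. Lemma A1, applied to $pe^{-C\Lambda}$ in $U_3$, proves (15). ∎

**3.4. Dilation of the line.** We now show that a narrow line forces $T$ to be large.

Choose a smooth cutoff $\chi$ whose support is a small interval about $x_1$. This interval should lie in the interior of $D$ and in the neighborhood given by (F), and should contain no other $x_j$. Let $\chi=1$ on a smaller interval $I_0$ about $x_1$, and put $v=(x-x_1)\chi$. By (F) we may take $I_0$ so small that $(vf^0)'\ge0$ on $I_0$.

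LEMMA 5. $S:=\int_{I_0}|f^{(l)}|^r\le CT\Lambda$.

*Proof.* We estimate $\int vp'\,d\lambda$ from both sides.

For the upper bound, extend $v$ to the plane by

$$\tilde v(x+it)=\chi_1(t)\sum_{j=0}^{l+2}v^{(j)}(x)\frac{(it)^j}{j!},$$

where $\chi_1$ is smooth, equals 1 near 0, and is supported in $(-\rho,\rho)$. Then $\bar\partial\tilde v=O(|t|^{l+2})$. Also $\bar\partial\tilde v$ vanishes near every $x_j$, since $v$ is linear there. So (14) gives $|X\bar\partial\tilde v|\le CT$.

We apply the Cauchy–Pompeiu formula, to which the analytic term $e_1$ contributes nothing, and then (15):

$$\Big|\int vp'\,d\lambda\Big|=\frac1\pi\Big|\iint\bar\partial\tilde v\;p'Z\Big|\le CT\iint_{U_1}\Big|\frac{p'}p\Big|\le CT\Lambda. \tag{16}$$

For the lower bound, note that $v$ vanishes at the point masses, so

$$\int vp'\,d\lambda=-\int vp'f-\int p\,(vf^0)'. \tag{17}$$

Consider the competitors $f_t(x)=(1+tv'(x))f(x+tv(x))$, which are nonnegative for small $|t|$. After the substitution $\xi=x+tv(x)$, both terms of $\Phi(f_t)$ are seen to be differentiable in $t$. At $t=0$ the residual term has derivative $\alpha\int vp'f$.

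The function $f_t^{(l)}$ equals $(1+tv')^{l+1}f^{(l)}(\xi)$ plus lower derivatives of $f$, whose coefficients are smooth and vanish wherever $v$ is locally linear. On $\operatorname{supp}\chi\setminus I_0$, the integrals of $|f^{(i)}|^r$, $i\le l$, are $O(T)$ by (14) and (6). Stationarity at $t=0$ therefore gives

$$-\int vp'f=\frac d{dt}R(f_t)\Big|_{t=0}=\frac srS+O(T). \tag{18}$$

The last term of (17) vanishes if $x_1$ is isolated. If $x_1$ is embedded, choose $C_1$ so that $(vf^0)'+C_1qf^0\ge0$ on $D$. Then $(vf^0)'+C_1q(f^0-f)$ is admissible. By (4), (11), (12) and Hölder's inequality,

$$\int p\,(vf^0)'\le R'[(vf^0)']+CT\le C(S+T)^{1-1/r}+CT .$$

Together with (16)–(18), this gives $S\le CT\Lambda+C(S+T)^{1-1/r}$, and the lemma follows. ∎

Lemma 5 and (10) show that $T(n+\log T)\ge w^{-s}/C$. Put $\Theta=T/n^{lr}$. Since $\frac32s-1-lr=\frac12(r(l+3)-5)$, we conclude that

$$\Theta\ge\begin{cases}e^{\gamma n},&x_1\text{ isolated},\\ n^{(r(l+3)-5)/2}/C,&x_1\text{ embedded}.\end{cases} \tag{19}$$

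**3.5. Proof of Theorem 1.** Under either hypothesis of the theorem, $\Theta\ge n^\gamma$. Set

$$\beta=\frac1{2s+2},\qquad h=\frac{\Theta^{-\beta}}n,\qquad B=\Theta^{\beta/4}.$$

For $\xi+ih\in U_4$, apply Lemma 3 to the Poisson kernel $u(x)=h/((x-\xi)^2+h^2)$. This gives

$$\operatorname{Im}\int\frac{qp\,d\lambda}{\xi+ih-x}\ge-Ch^{-s-1}n^{-r}=-CT\Theta^{-1/2}.$$

Since $H$ is real on the real axis, we also have $|\operatorname{Im}H(\xi+ih)|\le CTh$. Hence, for a suitable constant $C_2$, the function

$$G=qX/T+iC_2\Theta^{-\beta}$$

has positive imaginary part on $U_4\cap\{\operatorname{Im}z=h\}$. By (14), $|G|\le C$ on $U\setminus U_{1/2}$. Since $T\to\infty$, we have $\max_{\Gamma_1}|G|\ge1/C$. Lemma A2 now gives

$$\int_D|G(x+ih)|^{-\gamma}dx\le C. \tag{20}$$

Let $E$ be the set of $x\in D$ at which at least one of the following fails:

1. $|G(x+ih)|\ge1/B$;
2. $|Z(x+ih)|\le B$;
3. $h\Lambda+\sum_ih/(h+|x-a_i|)\le1/10$, with the $a_i$ of (15);
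4. $[x-2h,x+2h]\subset D$ and $\int_{x-2h}^{x+2h}f\le Bh$.

Condition 1 fails on a set of measure at most $CB^{-\gamma}$, by (20). Condition 2 fails on a set of measure at most $C/B$. This is Kolmogorov's weak type (1,1) inequality for the Hilbert transform, applied to the Poisson integral of $\lambda$. The expression in condition 3 has integral at most $Ch\Lambda\log(1/h)\le C\Theta^{-\beta}\log^2\Theta$. Condition 4 fails on a set of measure at most $4h+C/B$. Thus $|E|\le C\Theta^{-\gamma}$.

Fix $x\in D\setminus E$. Conditions 1 and 2 give $|p(x+ih)|\ge T/(CB^2)$. By condition 3 and (15), $|p'/p|\le C/h$ on the disc $|z-x|\le2h$. On this disc $p$ has no zero, and $|p|$ is constant up to a bounded factor. Since $\beta(lr+r)=\frac12$, it follows that

$$\Pi:=|p(x)|h^{lr}\ge\Theta^{1/2}/C,\qquad\text{while}\quad B^r\le\Theta^{1/8}. \tag{21}$$

Let $\zeta(t)=\max(0,4-(t-x)^2/h^2)^M$. Partition its support into intervals that shrink geometrically toward the endpoints, and apply Lemma 1 with $\varphi=0$. Both $\zeta f$ and $-\zeta f$ are admissible, so $R'[\zeta f]=\int\zeta pf$. Since $M>s$, condition 4 gives

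$$\frac12\int\zeta|f^{(l)}|^r-\int\zeta pf\le Ch^{1-lr}B^r. \tag{22}$$

Suppose that $p(x)>0$, and put $Q=h^{lr-1}\int_{x-h}^{x+h}|f^{(l)}|^r$. Then (21) and (22) give $Q\le C\Pi B$. Testing (4) with a fixed nonnegative smooth bump, rescaled to $[x-h,x+h]$, gives $\Pi\le CQ^{1-1/r}$. These inequalities imply $\Pi\le CB^{r-1}$, which contradicts (21).

Hence $p<0$ on $[x-2h,x+2h]$. If $l=0$, this means that $f(x)=0$. For every $l$, (21) and (22) give

$$\int_{x-h}^{x+h}f\le ChB^r/\Pi\le Ch\,\Theta^{-3/8}.$$

At most $C/h$ such intervals suffice to cover $D\setminus E$. So $\int_{D\setminus E}f\le C\Theta^{-3/8}$, and (19) yields (9). ∎

**4. Discussion and examples.**

**4.1. Laplace inversion and domain containment.** Let $D\subset(0,\infty)$, fix $y_0\ge0$ and $\tau>0$, and take

$$k_i(x)=e^{-(y_0+i\tau)x},\qquad0\le i<N\le\infty. \tag{23}$$

For this kernel we can verify (W) and bound $n$ from below. Suppose that $N\to\infty$ (or $N=\infty$) and $\|K\lambda\|\to0$. The first component of the data bounds $\int f$.

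For $z\in\Gamma_1$, the function $e^{y_0x}\kappa_1(z,x)$ is analytic in $t=e^{-\tau x}$ near the image of $D$. Its Chebyshev expansion, truncated below degree $d$, has error at most $Ce^{-\gamma d}$ and monomial coefficients at most $C^d$. Hence $e^{-n}\le Ce^{-\gamma d}+C^d\|K\lambda\|$ for $d\le N$. Consequently

$$n\ge\gamma\min\big(N,\log(1/\|K\lambda\|)\big), \tag{24}$$

and (8) gives (W).

To bound $\|K\lambda\|$, compare $f$ with the function obtained by replacing each point mass in (1) by a smooth bump of width $\alpha^{1/(s+2)}$. This gives $\|K\lambda\|\le C(\|\varepsilon\|+\alpha^{1/(s+2)})$. We obtain

COROLLARY. *Take the kernel* (23), *$l=0$, $r=2$ and exact data, and assume* (F). *If $N\to\infty$ and $\alpha\to0$ in any manner, then*

$$|D_\alpha|\le\begin{cases}C(\alpha^\gamma+e^{-\gamma N}),&x_1\text{ isolated},\\ C\min(N,\log(1/\alpha))^{-\gamma},&x_1\text{ embedded}.\end{cases}$$

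*If instead $\|\varepsilon\|\le\delta\to0$ and $\|g-Kf_\alpha\|=\delta/\theta$ with $0<\theta<1$ fixed, the same bounds hold with $\delta$ in place of $\alpha$.*

The test functions of Butler, Reeds and Dawson were $\chi_{(.5,5)}$, $\chi_{(.1,.2)}+\chi_{(5,10)}$, $e^{-x}$ and $\delta(x-1)$. On a compact interval $D\subset(0,\infty)$ containing $[.1,10]$, the sum of the last with any one of the others satisfies (F) with $l=0$. For each of these sums, domain containment fails on almost all of the support in the limit. This does not conflict with their Theorem 5, which concerns fixed $N$ and solutions of the form $\max(0,k\cdot c)$.

**4.2. The threshold.** Below $r(l+3)=5$, embedded lines need not destroy the background. We say that a set of values of $\alpha$ has *logarithmic density zero* if the corresponding values of $L=\log(1/\alpha)$ have density zero in $(0,\infty)$.

THEOREM 2. *Take the kernel* (23) *with $N=\infty$ and exact data. Let $f^0\in C^1(D)$ be positive at every $x_j$, and let $r>1$ and $r(l+3)<5$. Then $f_\alpha\to f^0$ in $L^1(I)$, for every closed interval $I\subset D$ containing no $x_j$, as $\alpha\to0$ outside a set of logarithmic density zero.*

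*Proof.* Here $l\le1$ and $r<2$. Let $V(\alpha)=\alpha^{-1}\min\Phi$. We first show that

$$V(\alpha)\le CL^{3s/2}. \tag{25}$$

Choose disjoint intervals, centered at the $x_j$, on which $f^0$ is bounded below by a positive constant. Consider one of them, rescaled to $[-1,1]$. Replace its point mass by a smooth symmetric bump of the same mass and of width $w=\eta d^{-3/2}$, where $d$ is a large integer.

Let $b_i$ be the integral of the $i$th Chebyshev polynomial of the second kind against the point mass minus the bump. This polynomial has second derivative $O((i+1)^2)$ on $[-\frac12,\frac12]$, so $|b_i|\le Cw^2(i+1)^2$. By orthogonality, adding

$$\psi(\cos\vartheta)=\frac2\pi\sum_{i=0}^db_i\sin(i+1)\vartheta$$

restores all moments of degree at most $d$. We have $|\psi|\le C\eta^2$, $\psi(\pm1)=0$ and $|\psi'|\le Cd(1-x^2)^{-1/2}$.

Do this at each $x_j$, with $\eta$ small and fixed. The result is a function $\tilde f\ge0$ with $R(\tilde f)\le C(w^{-s}+d^{lr})\le Cd^{3s/2}$. It has the same moments as $\mu$ through degree $d$. Since $k$ is analytic, $\|K\tilde f-g\|\le Ce^{-\gamma d}$. Taking $d$ to be a large multiple of $L$ proves (25).

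As a function of $1/\alpha$, $V$ is concave, with derivative $\frac12\alpha^2\|c\|^2$ almost everywhere. Thus $dV/dL=\frac12\alpha\|c\|^2$. Since $\frac32s-1<lr$, (25) and Chebyshev's inequality on dyadic ranges of $L$ give

$$\alpha\|c\|^2=o(L^{lr}) \tag{26}$$

outside a set of logarithmic density zero.

Put $\tilde q=\prod_j(e^{-\tau x}-e^{-\tau x_j})^{2M}$, which is $q$ times a smooth positive function. Then $\tilde qp=k\cdot\tilde c$ with $\|\tilde c\|\le C\|c\|$. By (26),

$$\int\tilde qp\,d\lambda=\alpha\,\tilde c\cdot c=o(L^{lr}). \tag{27}$$

By § 4.1, (W) holds and $n\ge\gamma L$.

Suppose that $l=0$. Then $f^{r-1}=\max(0,p)$, and so

$$\int\tilde q\,\big(f^{r-1}-(f^0)^{r-1}\big)(f-f^0)\le-\int\tilde qp\,d\lambda+\int\tilde q\,(f^0)^{r-1}d\lambda\to0 .$$

The integrand on the left is nonnegative. For each $\eta>0$, it exceeds a fixed positive multiple of $|f-f^0|$ on $I\cap\{|f-f^0|\ge\eta\}$. This proves convergence in $L^1(I)$.

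Suppose that $l=1$. Then (12) and (27) give $\|f'\|_{L^1(I)}=o(L)$. Let $\Psi$ be the distribution function of $\lambda$. By Jackson's theorem, a function with Lipschitz constant 1 lies within $C/n$ of a polynomial of degree at most $\gamma n$. So (8) and duality give $\|\Psi\|_{L^1(D)}\le C/L$.

On $I$ we have $\Psi'=f^0-f$. For each fixed $a>0$, interpolation gives

$$\|\Psi'\|_{L^1(I)}\le C\Big(\frac aL\|\Psi''\|_{L^1(I)}+\frac La\|\Psi\|_{L^1(I)}\Big)\le o(1)+\frac Ca .$$

Let $a\to\infty$. ∎

**4.3. Choice of smoothing term.** The collapse is driven by the large penalty that a narrow line incurs. It can be avoided by a smoothing term under which a line has finite cost. The following is a special case of the convergence principle of Reshetnyak (1968). We include the short proof and claim no novelty for the idea.

PROPOSITION. *Let $\mu=f^0dx+\mu_s$ be any finite nonnegative measure on $D$, with singular part $\mu_s$. Let $\nu$, with absolutely continuous part $f\,dx$, minimize $\frac12\|K\nu-g\|^2-2\alpha\int\sqrt f$ over nonnegative measures. If $\nu\to\mu$ weakly and $\|\varepsilon\|^2\le\|g-K\nu\|^2+o(\alpha)$, then $\sqrt f\to\sqrt{f^0}$ in $L^1(D)$.*

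*Proof.* Comparison with $\mu$ gives $\liminf\int\sqrt f\ge\int\sqrt{f^0}$. For continuous $\psi>0$, expanding the square gives

$$\limsup\int\psi\big(\sqrt f-1/\psi\big)^2\le\int\psi\big(\sqrt{f^0}-1/\psi\big)^2+\int\psi\,d\mu_s=:\eta .$$

Also $\int1/\psi\le\eta+2\int\sqrt{f^0}$. By Schwarz's inequality, $\limsup\int|\sqrt f-\sqrt{f^0}|\le2(\eta\int1/\psi)^{1/2}$.

It remains to make $\eta$ small. Truncate $1/\sqrt{f^0}$ to $[a,1/a]$, and redefine it to be $a$ on a null set carrying $\mu_s$. This function gives $\eta\le Ca$. Approximate it by continuous functions with the same bounds, almost everywhere with respect to $dx+\mu$, and let $a\to0$. ∎

**4.4. Limits of the result.** Zero noise is compatible with every noise bound. So, in the setting of Theorem 1, no rule for choosing $\alpha$ can guarantee both weak consistency and convergence in measure to a nonzero $f^0$.

For a particular noise vector, however, we need (S). The rule of Butler, Reeds and Dawson sets $\|g-Kf\|=\sigma\sqrt N$, where $\sigma^2$ is the assumed noise variance. It is covered when $\|\varepsilon\|\le\theta\sigma\sqrt N$ with $\theta<1$, but the borderline $\theta=1$ is not. We have also left open the critical case $r(l+3)=5$ for embedded lines, unbounded domains, and singular parts other than finitely many point masses. The exponents $\gamma$ are not optimized.

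**Appendix A.** We collect two facts about analytic functions. The first is standard.

LEMMA A1. *Let $V$ be a connected open set with compact subsets $V_0$ and $V_1$. Let $G$ be analytic in $V$, with $|G|\le1$ and $\max_{V_0}|G|\ge e^{-b}$, where $b\ge1$. Then $\iint_{V_1}\log(1/|G|)\le Cb$. Moreover, there are at most $Cb$ zeros $a_i$ of $G$ such that $|G'/G-\sum(z-a_i)^{-1}|\le Cb$ on $V_1$. The constant depends only on the three sets.*

*Proof.* A sequence of subharmonic functions that is uniformly bounded above on $V$ either tends to $-\infty$ uniformly on compact sets or has a subsequence converging in $L^1_{\rm loc}$ (Hörmander (1983, Theorem 4.1.9)). The functions $b^{-1}\log|G|$ are nonpositive, and each is at least $-1$ somewhere on $V_0$. They therefore form a bounded set in $L^1_{\rm loc}(V)$.

Testing the Laplacian against a cutoff shows that $G$ has at most $Cb$ zeros $a_i$ in a fixed relatively compact neighborhood of $V_1$. In that neighborhood $\log|G|-\sum\log|z-a_i|$ is harmonic, with $L^1$ norm at most $Cb$. Its gradient on $V_1$ is thus at most $Cb$. ∎

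LEMMA A2. *Let $0<h<\rho/8$. Let $G$ be analytic in $U\setminus D$, with $|G|\le C_0$ on $U\setminus U_{1/2}$ and $\max_{\Gamma_1}|G|\ge1/C_0$. Suppose that $\operatorname{Im}G>0$ on $U_4\cap\{\operatorname{Im}z=h\}$. Then $\int_D|G(x+ih)|^{-\gamma}dx\le C$, where $\gamma$ and $C$ depend only on $C_0$, $D$ and $\rho$.*

*Proof.* Apply Lemma A1 to $G/C_0$ in $U\setminus\overline U_{1/2}$. Since $\iint_{U_3\setminus U_2}|G'/G|\le C$, there is an $a\in(2,3)$ with $\int_{\Gamma_a}|G'/G|\,|dz|\le C$. There is also a point $z_0\in U_{3/2}$ with $\operatorname{Im}z_0\ge\rho$ and $|G(z_0)|\ge1/C$.

Let $W=U_a\cap\{\operatorname{Im}z>h\}$, a convex domain. On the straight part of $\partial W$, the argument of $G$ stays within an interval of length $\pi$. On the rest, its variation is at most $C$. Hence $G$ has at most $C$ zeros $a_i$ in $W$.

The argument of $G_1=G/\prod(z-a_i)$ then has oscillation at most $C$ on $\partial W$, and hence in $W$. For small $\gamma$, a constant rotation of $G_1^{-2\gamma}$ has argument in $[-1,1]$. Its real part is a positive harmonic function comparable to $|G_1|^{-2\gamma}$.

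The domain $W$ contains the upper half of $U_{7/4}$ translated by $ih$. So the harmonic measure of $W$ at $z_0$ is at least $dx/C$ on $D+ih$. Therefore

$$\int_D|G_1(x+ih)|^{-2\gamma}dx\le C|G_1(z_0)|^{-2\gamma}\le C .$$

For small $\gamma$, Hölder's inequality also gives $\int_D\prod|x+ih-a_i|^{-2\gamma}dx\le C$. Schwarz's inequality completes the proof. ∎

**Appendix B.**

**Verification of condition (K).** In each case $\rho$ is fixed and small. Multiplying the data by weights that are bounded above and below does not affect (K). In cases (a)–(c), the left side of (5) is zero.

(a) *The Stieltjes kernel.* Let $k_i(x)=1/(x+y_i)$, with arbitrary $y_i\ge0$ and $D\subset(0,\infty)$. Take $\kappa_1=\kappa_2=(z-x)^{-1}$ and $A_z=-\operatorname{diag}(1/(z+y_i))$.

(b) *The kernel* (23). Put $t(z)=e^{-\tau z}$. For small $\rho$, this function is injective and of modulus less than 1 on a neighborhood of $\overline U$. Take

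$$\kappa_2=\frac{t'(z)}{t(z)-t(x)},\qquad\kappa_1=e^{y_0(z-x)}\kappa_2 .$$

Then

$$\kappa_1k_i(z)-\kappa_2k_i(x)=t'(z)\sum_{j<i}t(z)^{i-1-j}k_j(x).$$

This triangular Toeplitz operator has norm at most $|t'(z)|/(1-|t(z)|)$, for every $N$.

(c) *Data on a window.* Let $k(y,x)=\omega(x)e^{-xy}$, regarded as an element of $L^2(0,Y)$, where $Y<\infty$ and $\omega$ is real analytic and positive near $D$. Take $\kappa_2=(z-x)^{-1}$ and $\kappa_1=\kappa_2\,\omega(x)/\omega(z)$. Then

$$\kappa_1k(y,z)-\kappa_2k(y,x)=-\int_0^ye^{-z(y-y')}k(y',x)\,dy'. \tag{B1}$$

This Volterra operator is bounded from $L^2$ into the continuous functions, uniformly for $z\in U$.

After an affine change in $y$ and a bounded weighting, this covers the Laplace kernel and the Gaussian kernel $e^{-(x-y)^2/2}$ on any bounded window. The same identity with imaginary exponents covers $e^{ixy}$, $|y|\le Y$, regarded as cosine and sine data.

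(d) *Logarithmic spacing.* Let $k_i(x)=e^{-y_ix}$, where the $y_i$ span a fixed window with gaps comparable to $1/N$. Assume that $N\to\infty$ and $\alpha\ge e^{-\sqrt N}$.

Let $d=\lfloor\gamma\sqrt N\rfloor$. For polynomials $P$ of degree at most $d$, Markov's inequality $\|P'\|_2\le Cd^2\|P\|_2$ shows that $N^{-1}\sum|P(y_i)|^2$ is comparable to $\int|P|^2$.

Define $A_z$ in three steps: fit such a polynomial to the data by least squares, apply the operator in (B1), and sample at the $y_i$. Then $\|A_z\|\le C$. As a function of $y$, $e^{-xy}$ lies within $C^d/d!$ of a polynomial of degree $d$. So the left side of (5) is at most $\sqrt N\,C^d/d!$, which is less than $\sqrt\alpha$ for large $N$.
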